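# Bayesian Stackelberg Markov Games Have No Small Bellman Equation: Spurious Rest Points and Stable Traps for Incremental Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Q-learning solves a Markov Decision Process with one parameter per state–action pair. Sengupta and Kambhampati proposed to learn the Strong Stackelberg Equilibrium (SSE) of a Bayesian Stackelberg Markov Game (BSMG) with tables of comparable size. We ask whether any update rule this small can work. We study *incremental learners*: stochastic approximation schemes with $d$ real parameters whose increments are sums of functions of single trajectories. For every fixed discount factor and number $t\ge2$ of attacker types, we construct games with $\Theta(n)$ state–action pairs and $tn^2$ unknown transition probabilities, and prove two lower bounds for large $n$.

1. If $d\le n^2/5$, then in some game the expected update either has no rest point or has one whose policy earns at most $1/t$ of the SSE value.
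2. Suppose the learner converges to rest points at which it is smooth and diagonally stable, with conditioning $\kappa\ge n$. If $d\log\kappa\le cn^2/\log^3n$, then in some game it converges, with positive probability, to a point whose policy earns at most $1/t$ of the SSE value.

Both bounds allow history-dependent policies and a small constant tolerance in the attacker's best response. Estimating the whole model succeeds with $d=tn^2$ and $\kappa=n$, so the bounds are tight up to logarithmic factors.

## 1 Introduction

A defender who deploys a Moving Target Defense must expect attackers to study it before they act. The natural objective is therefore the best policy to commit to, the Strong Stackelberg Equilibrium (SSE). Since the dynamics of a real system are seldom known, the defender has to learn this policy from a simulator.

Sengupta and Kambhampati [1] formalized the problem as a Bayesian Stackelberg Markov Game (BSMG). Their algorithm, BSS-Q, keeps two Q-tables per attacker type and solves a one-shot game at each update. They argued that it converges to the SSE because its expected update is a contraction. Such a guarantee would let a defender find an optimal commitment without ever representing the transition model.

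State-by-state Stackelberg recursions are now known to fail in general [2]. A counterexample to one recursion, however, leaves the aim of [1] open. One could add tables for Lagrange multipliers, promised values or occupancy measures, or train a network on a well-chosen loss. The update might even have bad rest points and still succeed, because sampling noise drives a learner away from unstable ones [3].

We give lower bounds that apply to any parametrization, provided the update is a sum of single-trajectory terms. First, an expected update that always has rest points, and only good ones, needs a constant fraction of the model's dimension when the number of types is fixed. Our main result then addresses stability. A much smaller learner whose limits are smooth, diagonally stable and not extremely ill-conditioned must also have an *attracting* bad limit. This notion of stability covers smoothed Q-learning and gradient methods at nondegenerate optima. In our games, the bad limit is no better than a policy that uses no data and attends to one attacker type.

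Section 2 defines the games, and Section 3 defines the learners and states the results. Section 4 applies them to particular agents. Section 5 discusses earlier work and the limits of the results. All proofs are in the supplementary material.

## 2 Bayesian Stackelberg Markov Games (BSMGs)

Following [1], a BSMG consists of:

- a defender and $t$ attacker types, with a prior over the types;
- finitely many states, including a start state, and finite state-dependent action sets;
- transition probabilities and rewards, which may depend on the state, both actions and the type;
- a discount factor $\gamma\in(0,1)$.

The defender commits to a policy $x$, which maps the history of states and actions to a mixed action. She does not observe the type. The stationary policies of [1] are a special case. Each type then solves its own decision problem against $x$.

A response is *$\varepsilon$-rational* if, after every history, it uses only actions whose optimal continuation value is within $\varepsilon$ of the best. Let $\operatorname{val}_\varepsilon(x)$ be the defender's largest expected discounted reward over $\varepsilon$-rational responses. The SSE value is $\mathrm{OPT}=\sup_x\operatorname{val}_0(x)$. Since $\operatorname{val}_0\le\operatorname{val}_\varepsilon$, our upper bounds on $\operatorname{val}_\varepsilon$ also hold for exact best responses.

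### 2.1 Modeling a Decoy Scenario as a BSMG

The defender runs one decoy network for each attacker type. She gains when an attacker enters the decoy built for its type, and she attracts attackers by leaving assets exposed. She does not know how likely each type is to reach each asset in its own decoy.

Let $\beta\in(0,1/4]$ be the absolute constant fixed in the proof of Lemma 2, and set $\varepsilon=\gamma\beta/25$ throughout. Fix $t\ge2$ and $n$, and put $K=tn^2$. A vector $z\in[-5,5]^K$ consists of *rows* $z_{ui}\in\mathbb R^n$, for $u\in[n]$ and $i\in[t]$. The game $\mathcal G(z)$ has a uniform prior and three stages.

- **Start.** The defender moves to a configuration $u\in[n]$.
- **Configuration $u$.** The attacker, of type $i$, chooses $b\in\{0,1,\dots,t\}$. The defender receives $1$ if $b=i$. Action $0$ pays the attacker $\gamma\beta/2$ and ends the game. Action $b\ge1$ leads to asset $(b,j)$, for each $j\in[n]$, with probability
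$$\frac{1+z_{uij}/10}{2n}\quad\text{if }b=i,\qquad\qquad\frac{1.2}{2n}\quad\text{if }b\ne i.$$
With the remaining probability the game ends.
- **Asset $(b,j)$.** The defender guards or exposes the asset. The attacker receives $1$ if it is exposed. The game then ends.

All other rewards are zero. The defender is paid at only one stage, so it does not matter whether the type persists or is redrawn at each step as in [1].

For a policy $x$, let $y_{ubj}$ be the probability of exposing the asset after the history $u,b,(b,j)$. We call $y_{ub}\in[0,1]^n$ the *exposure vectors* of $x$. We call $z$ *spiked* if, for some $u$, each of the $t$ rows $z_{ui}$ has at least $\beta n$ entries that are at least $3$.

**Lemma 1.**

(a) If $z$ is spiked, then $\mathrm{OPT}=\gamma$ in $\mathcal G(z)$. A stationary policy attains this value, and every type strictly prefers its prescribed response.

(b) Let $x$ be any policy and let $z^\circ\in[-1,1]^K$. If $\langle z_{ui}-z^\circ_{ui},y_{ui}\rangle=0$ for all $u,i$, then $\operatorname{val}_\varepsilon(x)\le\gamma/t$ in $\mathcal G(z)$.

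The value $\gamma/t$ requires no learning. In every $\mathcal G(z)$, the defender obtains it by exposing all assets in decoy $1$ and guarding the rest.

## 3 Incremental Learning in BSMGs

An *incremental learner of dimension $d$* is any instance of Algorithm 1. Its ingredients may depend on everything about $\mathcal G(z)$ except $z$. We require only that the rules are measurable and that the relevant expectations are finite.

> **Algorithm 1: Incremental learning**
>
> *In:* an initial point $w_0\in\mathbb R^d$; step sizes $\alpha_m\ge0$ with $\sum\alpha_m=\infty$ and $\sum\alpha_m^2<\infty$; an update rule $F$; an arbitrary readout $w\mapsto x_w$ from parameters to policies.
>
> For $m=0,1,2,\dots$:
> 1. Using only $w_m$ and fresh randomness, choose a finite batch of trials. A trial specifies an initial state, the attacker's type, behavior for both players, and when to stop.
> 2. Run each trial $l$ in the simulator, obtaining a trajectory $e_l$.
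> 3. Set $w_{m+1}=w_m+\alpha_m\sum_lF(w_m,l,e_l)$.

The sum in line 3 is the *increment*. Its expectation in $\mathcal G(z)$, given $w_m=w$, is the *mean field* $f_z(w)$. A *rest point* is a solution of $f_z(w)=0$. For Q-learning with full exploration, this is the Bellman equation.

A trajectory contains at most one transition whose probability depends on $z$. Also, all the games have the same possible transitions. This gives two facts:

- **(L1)** For each $w$, the map $z\mapsto f_z(w)$ is affine.
- **(L2)** An event determined by finitely many rounds that has positive probability in one game has positive probability in all of them.

Our first result needs no smoothness.

**Theorem 1 (Spurious Rest Points).** Let $t\ge2$, $n\ge40t$ and $d\le n^2/5$. Every rest point $w$ of an incremental learner in $\mathcal G(0)$ is also a rest point in some game $\mathcal G(z)$ in which $\mathrm{OPT}=\gamma$ and $\operatorname{val}_\varepsilon(x_w)\le\gamma/t$.

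The rest point in Theorem 1 could be unstable, and counting dimensions cannot exclude this. Even when $d=O(n)$, the Jacobian $J_z(w)$ of $f_z$ has enough entries to depend on the entire model. To treat stability we use the following definition, where $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the operator norm.

**Definition.** A rest point $w$ in $\mathcal G(z)$ is *$\kappa$-stable* if the following hold.

- *Regularity.* We have $|w|\le\kappa$. On the ball of radius $1/\kappa$ about $w$, in every game of the family, the increments have norm at most $\kappa$, and the mean field has a $\kappa$-Lipschitz Jacobian of norm at most $\kappa$.
- *Diagonal stability.* Some diagonal matrix $\Lambda$ with entries in $[1/\kappa,1]$ satisfies
$$\Lambda J_z(w)+J_z(w)^\top\Lambda\preceq-I/\kappa .$$

The matrix $\Lambda$ may depend on the game. Nothing is assumed about the learner away from $w$, or about its other rest points.

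**Theorem 2 (Stable Traps).** There is an absolute constant $c>0$ with the following property. Let $t\ge2$, $n\ge n_0(t)$, $\kappa\ge n$ and
$$d\log\kappa\le\frac{c\,n^2}{\log^3n}.$$
Consider an incremental learner of dimension $d$. Suppose that for at least half of the vectors $z\in\{\pm1\}^K$, the game $\mathcal G(z)$ has a $\kappa$-stable rest point to which the learner converges with positive probability. Then there are a game $\mathcal G(z^*)$ and a point $w^*$ such that, in this game:

1. $\mathrm{OPT}=\gamma$ and $\operatorname{val}_\varepsilon(x_{w^*})\le\gamma/t$.
2. If $|w_m-w^*|\le\kappa^{-4}$ and $\sum_{l\ge m}\alpha_l^2\le\kappa^{-10}$, the learner converges to $w^*$ with conditional probability at least $0.99$.
3. From its own initial point, the learner converges to $w^*$ with positive probability.

**Corollary 1.** Let $t\ge2$ and $\kappa\ge n\ge n_0(t)$. Suppose that in every $\mathcal G(z)$ an incremental learner converges almost surely to a $\kappa$-stable rest point $w$ with $\operatorname{val}_\varepsilon(x_w)>\mathrm{OPT}/t$. Then $d\log\kappa>cn^2/\log^3n$.

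For such a learner, polynomial conditioning forces $d=\Omega(n^2/\log^4n)$. A Q-table budget $d=O(n)$ forces $\kappa\ge\exp(\Omega(n/\log^3n))$.

The proof of Theorem 2 starts from the observation that a small learner has almost the same limit in many games. Stability at that limit follows from a $d\times d$ linear matrix inequality in $z$. The next lemma shows that an inequality this small cannot accept many sign vectors while rejecting every spiked vector.

**Lemma 2.** There are absolute constants $\beta\in(0,1/4]$ and $c_1>0$ such that the following holds for $t\ge1$ and $n\ge n_0(t)$. Let $\mathcal S$ contain at least an $e^{-H}$ fraction of $\{\pm1\}^K$, where $H\ge1$. Let $N$ be an affine map from $\mathbb R^K$ to symmetric $d\times d$ matrices, with $N(z)\succ0$ on $\mathcal S$. Suppose $q\ge0$ satisfies
$$(H+q+d\log^3n)\log n\le c_1n^2 .$$
Then some midpoint $z^\circ$ of two points of $\mathcal S$ has the following property. Every subspace of $\mathbb R^K$ of codimension at most $q$ contains a vector $\Delta$ such that $z^\circ+\Delta$ is spiked, lies in $[-5,5]^K$, and satisfies $N(z^\circ+\Delta)\succeq0$.

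## 4 Consequences for Learning Agents

**BSS-Q.** Fix any rule for selecting a stage equilibrium from the Q-tables. Summing the BSS-Q increments over an episode, with the tables held fixed, gives an incremental learner with $d=O(t^2n)$. Under full exploration, its rest points are the fixed points of the Bellman operator of [1]. By Theorem 1, that operator cannot always be a contraction whose fixed point gives the SSE. The argument for Proposition 1 of [1] therefore cannot hold. For fixed $t$, adding $o(n)$ further tables does not restore it.

**Gradient agents.** Consider stochastic gradient ascent on an expectation over single trajectories. The Jacobian is the Hessian, so a local maximum with curvature at least $1/\kappa$ is diagonally stable with $\Lambda=I$. The same holds for ascent–descent at a strongly concave–convex saddle point, because the cross terms cancel in $J+J^\top$. Under the regularity condition, Theorem 2 applies to any choice of objective and architecture.

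**Single-agent Q-learning.** In an MDP, stable convergence to a near-optimal policy is possible with one parameter per state–action pair. Synchronous Q-learning with a log-sum-exp in place of the maximum converges almost surely, by the standard result for contractions [4]. Its Jacobian is $J=\gamma M-I$ for a stochastic matrix $M$. Let
$$\lambda=(I-\gamma M^\top)^{-1}\mathbf 1,\qquad\Lambda=\operatorname{diag}(\lambda).$$
The entries of $\lambda$ lie in $[1,d/(1-\gamma)]$. The symmetric matrix $-\Lambda J-J^\top\Lambda$ has nonpositive off-diagonal entries and row sums $(1-\gamma)\lambda+\mathbf1$, so it is at least $I$. After rescaling $\Lambda$, the rest point is $\kappa$-stable with $\kappa$ polynomial in $d$, $1/(1-\gamma)$ and the inverse accuracy.

**Model-based agents.** Let $w\in\mathbb R^K$ estimate the vector $p(z)$ of unknown probabilities. In each round, sample every row once and update the empirical frequencies. The mean field is $p(z)-w$. The learner converges almost surely to its unique rest point, which is $n$-stable for large $n$. Let $x_w$ be an SSE of the game described by $w$, and arbitrary if $w$ describes no game. The policy at the limit is then exactly optimal, with $d=tn^2$. For fixed $t$, Theorem 1 is thus tight up to a constant, and Corollary 1 up to a factor $O(\log^4n)$.

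## 5 Discussion and Related Work

**Value-based learning in general-sum games.** Zinkevich, Greenwald and Littman [5] showed that Q-values need not determine stationary equilibrium policies. Bucarey López et al. [2] showed that Stackelberg value iteration can fail, and identified classes in which it works. Gerstgrasser and Parkes [6] gave a game in which tabular Q-learning and policy gradient fail against an immediately best-responding follower. Jeong and Lee [7] proved finite-time bounds for Stackelberg Q-value iteration with a non-vanishing error term. These works concern specific representations or algorithms. Our bounds apply to every representation below a given dimension.

**Leader-follower scenarios.** Stationary commitments can be far from optimal [8]. History-dependent commitments can be planned by dynamic programming over richer objects, such as sets of achievable values [9, 10, 11]. Sample-efficient learning is known for myopic followers [12], and for games in which the leader selects the follower's MDP [13]. The algorithm of [13] estimates that MDP. Sun et al. [14] separated model-based from model-free learning in problems with rich observations, whereas our games are tabular.

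**Sources of the method.** Theorem 1 uses the fact that $d$ estimating equations cannot distinguish models on an affine subspace of codimension $d$. This idea underlies value equivalence [15] and lower bounds in property elicitation [16]. In Lemma 2, taking differences of sign vectors follows the partial coloring method [17]. Removing a few directions in order to apply the matrix inequality of Bandeira, Boedihardjo and van Handel [18] follows Bansal, Jiang and Meka [19]. We also use the reweighting lemma of Cohen et al. [20].

**Scope.** The probability in part 3 of Theorem 2 may be very small. The theorem rules out almost-sure convergence to a good policy, and reliable recovery from arbitrary initial points. It does not rule out a high-probability guarantee from one chosen initial point. We also do not cover increments that multiply statistics from different trajectories, or stability that can be certified only by a dense, game-dependent matrix $\Lambda$. Whether these allow smaller learners remains open.

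## 6 Conclusion

We asked whether optimal commitments in BSMGs admit a learning rule as compact as Q-learning. For incremental learners and a fixed number of types, a rest-point equation that always has solutions, and only good ones, needs dimension of the order of the unknown model. Smooth, diagonally stable and polynomially conditioned learners need the same dimension, up to logarithmic factors, to converge almost surely to a good policy. Below these sizes, a learner can settle on a policy worth only $1/t$ of the optimum.

# Supplementary Material

## Appendix A – Proofs

Logarithms are natural. We use three published results.

**Fact 1** (a case of the Hanson–Wright inequality [21]). There is an absolute $c_0>0$ such that, for a uniform sign vector $D$ and an orthogonal projection $P$ of rank $r$,
$$\Pr\big(|PD|^2\le r/2\big)\le2e^{-c_0r}.$$

**Fact 2** ([18]). Let $X=\sum_eg_eA_e$, where the $g_e$ are independent standard Gaussians and the $A_e$ are symmetric $d\times d$ matrices. Put $\sigma=\|\mathbb EX^2\|^{1/2}$ and $v=\max_{|a|=1}\|\sum_ea_eA_e\|_F$. For an absolute constant $C$,
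$$\mathbb E\|X\|\le C\big(\sigma+\sqrt{\sigma v}\,(\log d)^{3/4}\big).$$

**Fact 3** ([20]). Let $B$ be a real matrix with $p$ columns and let $\tau>0$. There is a diagonal matrix $W$ with entries in $[0,1]$, at most $p/\tau$ of them different from $1$, such that the orthogonal projection onto the column space of $WB$ has all diagonal entries at most $\tau$.

### A.1 Lemma 1

Fix a configuration $u$ and write $\mu_b=\frac1n\sum_jy_{ubj}$. The value of action $b$ to type $i$ is
$$\begin{cases}0.5\,\gamma\beta,&b=0,\\[2pt]0.6\,\gamma\mu_b,&b\notin\{0,i\},\\[2pt]0.5\,\gamma\Big(\mu_i+\dfrac{\langle z_{ui},y_{ui}\rangle}{10n}\Big),&b=i.\end{cases}$$

(a) Move to a configuration $u$ that witnesses that $z$ is spiked. In decoy $i$, expose only assets with $z_{uij}\ge3$, with probabilities chosen so that $\mu_i=\beta$. This policy is stationary. Each type gets at least $0.65\gamma\beta$ from its own decoy and at most $0.6\gamma\beta$ from any other action. The defender therefore earns $\gamma$, which is the largest possible value.

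(b) By hypothesis, the action values are the same as in $\mathcal G(z^\circ)$. Hence type $i$ gets at most $0.55\gamma\mu_i$ from its own decoy. Suppose that at some $u$, two types $i\ne i'$ both find their own decoys $\varepsilon$-rational, and label them so that $\mu_i\le\mu_{i'}$. Comparing type $i$'s action with actions $i'$ and $0$ gives
$$0.55\gamma\mu_i\ge0.6\gamma\mu_i-\varepsilon,\qquad0.55\gamma\mu_i\ge0.5\gamma\beta-\varepsilon .$$
The first inequality gives $\gamma\mu_i\le20\varepsilon$. The second then gives $\varepsilon\ge\gamma\beta/24$, a contradiction. So at each configuration at most one type enters its own decoy, and the defender earns at most $\gamma/t$. $\square$

### A.2 Theorem 1 (Spurious Rest Points)

Let $y$ be the exposure vectors of $x_w$. Impose the equations
$$f_z(w)=0,\qquad\langle z_{ui},y_{ui}\rangle=0,\qquad\langle z_{ui},\mathbf1\rangle=0\qquad\text{for all }u,i.$$
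By (L1) and $f_0(w)=0$, they define a linear subspace of codimension at most $d+2tn\le n^2/4$. Let $z$ be a vertex of its intersection with $[-3,3]^K$. All but at most $n^2/4$ coordinates of $z$ equal $\pm3$. Hence some configuration $u$ has at most $n/4$ exceptional coordinates.

Consider a row of $u$ with $a$ entries equal to $3$, $a'$ entries equal to $-3$, and $h\le n/4$ other entries. The row sums to zero, so $a\ge a'-h$. Since $a+a'+h=n$, we get $a\ge n/2-h\ge n/4\ge\beta n$. Thus $z$ is spiked. Lemma 1, with $z^\circ=0$, completes the proof. $\square$

### A.3 Lemma 2

Write $\ell=\log n$. We take $c_1$ small and $n_0(t)$ large. In particular, $d\le n^2$ and $2H+1\le n^2/20$.

**Step 1: Choosing the midpoint.** Draw independent uniform sign vectors $z,z'$. Let $z^\circ=(z+z')/2$, and let $E$ be the set of coordinates where $z^\circ$ vanishes. Call a configuration *wide* if each of its rows has at least $n/4$ coordinates in $E$. By Hoeffding's inequality, the probability that fewer than $n/2$ configurations are wide is at most
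$$2^n\big(te^{-n/8}\big)^{n/2}\le e^{-n^2/20}.$$
So with probability at least $e^{-2H}-e^{-n^2/20}\ge e^{-3H}$, both points lie in $\mathcal S$ and at least $n/2$ configurations are wide.

Given $z^\circ$, the vector $(z-z')/2$ is uniform on $\{\pm1\}^E$. We can therefore fix a $z^\circ$ with at least $n/2$ wide configurations such that
$$\mathcal D=\{D\in\{\pm1\}^E:\ z^\circ+D\in\mathcal S\text{ and }z^\circ-D\in\mathcal S\}$$
has density at least $e^{-3H}$. We regard $\mathbb R^E$ as a subspace of $\mathbb R^K$. Since $N(z^\circ)\succ0$, we may define the linear map
$$A(\Delta)=N(z^\circ)^{-1/2}\big(N(z^\circ+\Delta)-N(z^\circ)\big)N(z^\circ)^{-1/2}.$$
Every $D\in\mathcal D$ has $\|A(D)\|\le1$. Conversely, $\|A(\Delta)\|\le1$ implies $N(z^\circ+\Delta)\succeq0$.

**Step 2: A large subspace on which $A$ is small.** Let $\Sigma$ be the average of $DD^\top$ over $\mathcal D$. Let $P$ project onto the eigenvectors of $\Sigma$ with eigenvalue below $1/4$, and let $r$ be its rank. The average of $|PD|^2$ over $\mathcal D$ is at most $r/4$. So at least half of $\mathcal D$ has $|PD|^2\le r/2$. Fact 1 gives $\frac12e^{-3H}\le2e^{-c_0r}$, and hence $r=O(H)$.

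For a random vector $G$, the matrix $\mathbb EA(G)^2$ is a linear function of $\mathbb EGG^\top$. This function is monotone in the semidefinite order, because it maps $aa^\top$ to $A(a)^2\succeq0$. It maps $\Sigma$ to a matrix that is at most $I$. Since $I-P\preceq4\Sigma$,
$$\mathbb EGG^\top\preceq I-P\quad\Longrightarrow\quad\mathbb EA(G)^2\preceq4I.\tag{1}$$

Taking traces in (1), the quadratic form $\|A(\cdot)\|_F^2$ has trace at most $4d$ on the range of $I-P$. At most $4d\ell^3$ of its eigenvalues there exceed $\ell^{-3}$. Remove the corresponding eigenvectors, and intersect what remains with the given subspace of codimension at most $q$. We obtain a subspace $U$ of the range of $I-P$, of codimension $p=O(H+q+d\ell^3)$ in $\mathbb R^E$, such that
$$\|A(a)\|_F\le\ell^{-3/2}|a|\qquad\text{for all }a\in U.\tag{2}$$

**Step 3: Mapping into $U$ with coordinatewise control.** Choose a matrix $B$ with $p$ columns and $\ker B^\top=U$. Apply Fact 3 with $\tau=1/(200\ell)$. Let $R$ be the projection onto the column space of $WB$, and put
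$$T=W(I-R).$$
Then $B^\top T=0$ and $\|T\|\le1$. Thus $T$ maps into $U$, and $TT^\top\preceq I-P$.

For small $c_1$, at most $200\ell p\le n^2/16$ coordinates have $W_{ee}\ne1$. Some wide configuration $u$ contains at most $n/8$ of them. Each row of $u$ then has at least $n/8$ coordinates $e\in E$ with $W_{ee}=1$. Call these coordinates *free*.

Let $g$ be a standard Gaussian vector in $\mathbb R^E$. By (1) and (2), the matrix $A(Tg)$ has $\sigma\le2$ and $v\le\ell^{-3/2}$. Since $\log d\le2\ell$, Fact 2 gives
$$\mathbb E\|A(Tg)\|\le C_1$$
for an absolute constant $C_1$.

**Step 4: Creating the spikes.** Define the absolute constants $L=16C_1$ and $\beta=\Pr(g_e>L)/16$, and let
$$\xi_e=4\operatorname{sign}(g_e)\,\mathbf1\{|g_e|>L\}.$$
Consider the following three events.

- *$\|A(T\xi)\|\le1$.* We have $\mathbb E[g\mid\xi]=s\,\xi$ for a scalar $s\ge L/4$. Jensen's inequality gives $\mathbb E\|A(T\xi)\|\le4C_1/L=1/4$. This event therefore has probability at least $3/4$.
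- *$\|R\xi\|_\infty\le1$.* The $\xi_e$ are independent, centered and bounded by $4$, and $\sum_{e'}R_{ee'}^2=R_{ee}\le\tau$. By Hoeffding's inequality, this event fails with probability at most $2Ke^{-1/(32\tau)}\le2tn^{-4}$.
- *Each row of $u$ has at least $\beta n$ free coordinates with $\xi_e=4$.* Each count is binomial with mean at least $2\beta n$. By the Chernoff bound, this event fails with probability at most $te^{-\beta n/4}$.

For large $n$, some $\xi$ satisfies all three. Put $\Delta=T\xi\in U$. The first event gives $N(z^\circ+\Delta)\succeq0$.

On $E$, the vector $z^\circ+\Delta$ equals $W(\xi-R\xi)$. Off $E$, its entries are $\pm1$. It therefore lies in $[-5,5]^K$. Each free coordinate with $\xi_e=4$ has value at least $3$, so $z^\circ+\Delta$ is spiked. $\square$

### A.4 Theorem 2 (Stable Traps)

We may assume $\kappa\ge n\ge40$ and $d\le n^2\le\kappa^2$. Put $\eta=\kappa^{-7}$.

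**Step 1: Many games share a limit.** For each sign vector $z$ covered by the hypothesis, choose such a limit $w(z)$ and its diagonal matrix $\Lambda(z)$. The pair is a point of $[-\kappa,\kappa]^{2d}$. Cover this box by at most $\kappa^{20d}$ cubes of side $\eta/\kappa$. The sign vectors that fall in some one cube form a set $\mathcal S$ of density at least $e^{-H}$, where $H=21d\log\kappa$.

Fix $\bar z\in\mathcal S$, and write $\bar w=w(\bar z)$ and $\Lambda=\Lambda(\bar z)$. For all $z\in\mathcal S$,
$$|w(z)-\bar w|\le\eta,\qquad\|\Lambda(z)-\Lambda\|\le\eta,\qquad|f_z(\bar w)|\le\kappa\eta.\tag{3}$$

**Step 2: One matrix inequality implies stability.** Define
$$N(z)=-\Lambda J_z(\bar w)-J_z(\bar w)^\top\Lambda-\frac{I}{2\kappa}.$$
By (L1) this is affine in $z$, and we extend it affinely to $\mathbb R^K$. For $z\in\mathcal S$, regularity and (3) give
$$\|\Lambda J_z(\bar w)-\Lambda(z)J_z(w(z))\|\le2\kappa\eta.$$
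Hence $N(z)\succeq\big(\frac1{2\kappa}-4\kappa\eta\big)I\succ0$ on $\mathcal S$.

Let $\mathcal B$ be the closed ball of radius $1/(8\kappa^2)$ about $\bar w$. Suppose $z\in[-5,5]^K$ and $N(z)\succeq0$. The Jacobian is $\kappa$-Lipschitz, so $\Lambda J_z+J_z^\top\Lambda\preceq-I/(4\kappa)$ throughout $\mathcal B$. Integrating along segments,
$$\big\langle\Lambda(w-w'),\,f_z(w)-f_z(w')\big\rangle\le-\frac{|w-w'|^2}{8\kappa}\qquad\text{for all }w,w'\in\mathcal B.\tag{4}$$

**Step 3: The point $w^*$ and the game $z^*$.** Put $q=d+tn$. Since $\kappa\ge n$,
$$(H+q+d\log^3n)\log n\le23\,d\log\kappa\,\log^3n+tn\log n\le c_1n^2$$
for small $c$ and large $n$. Let $z^\circ$ be the midpoint given by Lemma 2.

Because $N$ and $f$ are affine in $z$, we have $N(z^\circ)\succ0$ and $|f_{z^\circ}(\bar w)|\le\kappa\eta$. On the sphere $|w-\bar w|=\rho:=9\kappa^2\eta$, inequality (4) gives
$$\langle w-\bar w,\Lambda f_{z^\circ}(w)\rangle\le-\frac{\rho^2}{8\kappa}+\rho\kappa\eta<0.$$
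By Brouwer's theorem, $f_{z^\circ}$ has a zero $w^*$ with $|w^*-\bar w|\le9\kappa^{-5}$.

Let $y$ be the exposure vectors of $x_{w^*}$. The equations
$$f_{z^\circ+\Delta}(w^*)=0,\qquad\langle\Delta_{ui},y_{ui}\rangle=0\quad\text{for all }u,i$$
define a linear subspace of vectors $\Delta$, of codimension at most $q$. Lemma 2 gives a $\Delta$ in this subspace for which $z^*=z^\circ+\Delta\in[-5,5]^K$ is spiked and $N(z^*)\succeq0$. Lemma 1 now proves part 1. Moreover, $f_{z^*}(w^*)=0$, and (4) holds for $z^*$.

**Step 4: The learner is trapped.** Run the learner in $\mathcal G(z^*)$, and let $V_m=\langle w_m-w^*,\Lambda(w_m-w^*)\rangle$. Then
$$|w_m-w^*|^2/\kappa\le V_m\le|w_m-w^*|^2.$$
While $w_m\in\mathcal B$, inequality (4) and the bound on the increments give
$$\mathbb E[V_{m+1}\mid w_0,\dots,w_m]\le V_m-\frac{\alpha_m}{4\kappa}V_m+\kappa^2\alpha_m^2.\tag{5}$$

Start at a round that satisfies the conditions of part 2. The process $V_m+\kappa^2\sum_{l\ge m}\alpha_l^2$, stopped at the first exit from $\mathcal B$, is a nonnegative supermartingale with initial value at most $2\kappa^{-8}$. At an exit, $|w_m-w^*|\ge1/(16\kappa^2)$, so $V_m\ge\kappa^{-5}/256$. By the maximal inequality, an exit has probability at most $512\kappa^{-3}<0.01$.

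The stopped supermartingale converges almost surely. By (5), the sum of $\alpha_mV_m$ before the exit has finite expectation. So on the event that there is no exit, $V_m$ converges and $\sum\alpha_mV_m<\infty$ almost surely. Since $\sum\alpha_m=\infty$, the limit of $V_m$ is zero. This proves part 2.

In $\mathcal G(\bar z)$, the learner converges to $\bar w$ with positive probability, and $|\bar w-w^*|<\kappa^{-4}$. Hence for all large $m$, the event $|w_m-w^*|\le\kappa^{-4}$ has positive probability in $\mathcal G(\bar z)$. By (L2), it also has positive probability in $\mathcal G(z^*)$. Choose $m$ large enough that $\sum_{l\ge m}\alpha_l^2\le\kappa^{-10}$ and apply part 2. This proves part 3. $\square$

### A.5 Corollary 1

A $\kappa$-stable rest point has a nonsingular Jacobian, so it is isolated. Each game therefore has at most countably many, and the learner converges to one of them with positive probability. If $d\log\kappa\le cn^2/\log^3n$, parts 1 and 3 of Theorem 2 contradict the assumed guarantee. $\square$

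### A.6 One Attacker Type

If the readout must be a stationary policy, both theorems hold already for $t=1$, with $\gamma/t$ replaced by $0$. To see this, change action $0$ so that it pays the attacker $0.045\gamma\beta$ and leads to each asset $(1,j)$ with probability $1.2/(2n)$. A stationary policy has a single exposure vector $y$, with mean $\mu$. At configuration $u$, the attacker's advantage of action $1$ over action $0$ is
$$\frac{\gamma\langle z_{u1},y\rangle}{20n}-0.1\gamma\mu-0.045\gamma\beta .$$
For the policy in Lemma 1(a), this is at least $0.005\gamma\beta>0$. Under the hypothesis of Lemma 1(b), it is at most $-0.045\gamma\beta<-\varepsilon$. Lemma 1 therefore holds with $0$ in place of $\gamma/t$. Facts (L1) and (L2) still hold, and the remaining proofs are unchanged. $\square$
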